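# How far the ambiguity attitude can be lowered in alpha-robust mean-variance reinsurance under a defaultable market

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and He (2021a) solve an $\alpha$-maxmin mean-variance reinsurance-investment problem with Lévy claims and a defaultable bond for $\alpha\ge 1/2$. We determine how far this range extends. We work with deterministic strategies, the class containing their solution, and assume that the effective risk aversion toward the stock is positive. The equilibrium is then unique for all claim measures with a Gaussian moment, all loadings and all levels of risk aversion and claim ambiguity if and only if $\alpha\ge(3-\sqrt3)/6\approx0.2113$. We also find the exact region of preference parameters in which uniqueness can fail. For every $\alpha>0$ there are at most $4\ln(6/\alpha)+3$ equilibrium retention levels. When claim ambiguity does not exceed risk aversion, we construct bounded compound Poisson claims and loadings which show that the order $\ln(1/\alpha)$ is attained as $\alpha\to0$.

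## 1. Introduction

An insurer who doubts its claim model may weigh a pessimistic evaluation against an optimistic one. The $\alpha$-maxmin criterion of Ghirardato et al. (2004) gives weight $\alpha$ to the first and $1-\alpha$ to the second. Experiments by Heath and Tversky (1991) and Kocher et al. (2018) show that people sometimes seek ambiguity, which corresponds to $\alpha<1/2$.

Several papers apply this criterion to reinsurance. Li et al. (2016) introduced its mean-variance version and derived an equation for the equilibrium proportional retention under Lévy claims. Zhang and He (2021a) added a defaultable bond and obtained the same equation before and after default. Guan et al. (2022) studied a Stackelberg game, in which the excess-of-loss retention solves that equation for a single claim size. All three papers assume $\alpha\ge1/2$, which makes the retention problem strictly concave.

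Smaller weights have appeared in models where this equation does not arise. Zhang and He (2021b) formulated a problem with delay for $\alpha\in[0,1]$, using a diffusion approximation that makes the retention problem quadratic. Jiang et al. (2026) studied static risk sharing over a Wasserstein ball, where the optimal rule under common beliefs does not depend on $\alpha$. We know of no earlier result on the number of equilibria for Lévy claims when $\alpha<1/2$.

In this paper, we treat all $\alpha\in(0,1]$ in the model of Zhang and He (2021a). We count equilibria among deterministic strategies, under their integrability assumption for ambiguous claim sizes and the condition (3.2) on the stock. Let $k$ be the ratio of claim ambiguity to risk aversion. We prove the following.

1. Some claim measure and loading give several equilibria if and only if
$$k<\sqrt3\qquad\text{and}\qquad \frac{k-1}{k+1}<\frac{\alpha}{1-\alpha}<(2-\sqrt3)e^{k-\sqrt3}.\tag{1.1}$$
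Hence $1/2$ can be replaced by $(3-\sqrt3)/6$ and by no smaller number, although concavity can fail for every $\alpha<1/2$ (Theorem 4.1).
2. There are at most $4\ln(6/\alpha)+3$ equilibrium retention levels, uniformly in the claim measure and all other parameters (Theorem 4.2).
3. For each $k\le1$ and all small $\alpha$, some claim measure and loading give at least $c\ln(1/\alpha)$ levels, where $c>0$ is an absolute constant (Theorem 4.3).

Section 2 describes the model. Section 3 formulates the problem and reduces it to a scalar maximization. Section 4 proves the three results. Section 5 gives numerical values and further examples, and Section 6 concludes.

## 2. The model

Under $\mathbb P$, let $W_1,W_2$ be Brownian motions, $N$ a Poisson random measure with intensity $dt\,\nu(dz)$ and marks in $(0,\infty)$, and $\tau$ an exponential time with rate $h^{\mathbb P}>0$. They are mutually independent. We write $m_j=\int z^j\nu(dz)$ and $H(t)=\mathbf 1_{\{\tau\le t\}}$.

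### 2.1. Surplus process

The insurer retains the proportion $\pi_q(t)\ge0$ of each claim, with values above one representing new business. The loadings of the insurer and the reinsurer satisfy $0<\theta<\eta$. Before investment, the surplus has increments
$$[\theta-\eta+(1+\eta)\pi_q]m_1\,dt+\sigma_1dW_1-\pi_q\int_0^\infty z\,N(dt,dz).$$

### 2.2. Financial market

The interest rate is $r>0$. The stock has drift $\mu$ and volatility $\sigma_2>0$, and is driven by $\rho W_1+\hat\rho W_2$, where $\hat\rho=\sqrt{1-\rho^2}$. The defaultable bond loses the fraction $\zeta\in(0,1]$ of its value at $\tau$. Until then it earns the spread $\zeta h^{\mathbb Q}$, where $h^{\mathbb Q}\ge h^{\mathbb P}$.

### 2.3. Wealth process

With the amount $\pi_s$ in the stock, and $\pi_p$ in the bond until default, wealth satisfies
$$\begin{aligned}dX^\pi={}&\{rX^\pi+(\mu-r)\pi_s+[\theta-\eta+(1+\eta)\pi_q]m_1\}dt+(\sigma_1+\rho\sigma_2\pi_s)dW_1+\hat\rho\sigma_2\pi_s\,dW_2\\&-\pi_q\int_0^\infty z\,N(dt,dz)+\zeta\pi_p\big[(1-H)h^{\mathbb Q}dt-dH\big].\end{aligned}\tag{2.1}$$

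Fix ambiguity levels $\beta_1,\beta_2,\beta_3>0$. The set $\Theta$ consists of the deterministic triples $\phi=(\phi_1(t),\phi_2(t),\phi_3(t,z))$, with $\phi_3<1$, for which
$$h_\beta(\phi)=\frac{\phi_1^2}{2\beta_1}+\frac{\phi_2^2}{2\beta_2}+\frac1{\beta_3}\int_0^\infty[(1-\phi_3)\ln(1-\phi_3)+\phi_3]\,\nu(dz)$$
is integrable on $[0,T]$. Under the prior $\mathbb Q^\phi$, the process $W_i$ has drift $-\phi_i$ and $N$ has intensity $(1-\phi_3)\,dt\,\nu(dz)$. The law of $\tau$ and the mutual independence are unchanged.

**Definition 2.1.** A strategy is *deterministic* if $\pi_s,\pi_p,\pi_q$ in (2.1) are bounded, right-continuous, nonrandom functions on $[0,T)$.

## 3. Problem formulation

Let $\gamma>0$, $\alpha\in(0,1]$ and $\hat\alpha=1-\alpha$. Given $X^\pi(t)=x$ and $H(t)=h$, put $\mathrm{MV}^\phi=\mathbb E^\phi[X^\pi(T)]-\frac\gamma2\operatorname{Var}^\phi[X^\pi(T)]$. The criterion is
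$$J^\pi_\alpha(t,x,h)=\alpha\inf_{\phi\in\Theta}\Big\{\mathrm{MV}^\phi+\int_t^Th_\beta(\phi)ds\Big\}+\hat\alpha\sup_{\phi\in\Theta}\Big\{\mathrm{MV}^\phi-\int_t^Th_\beta(\phi)ds\Big\}.\tag{3.1}$$

As in Zhang and He (2021a), we use the equilibrium notion of Björk and Murgoci (2010).

**Definition 3.1.** A strategy $\pi^*$ with finite criterion is an *equilibrium* if
$$\liminf_{\epsilon\downarrow0}\epsilon^{-1}\big[J_\alpha^{\pi^*}(t,x,h)-J_\alpha^{\pi^\epsilon}(t,x,h)\big]\ge0$$
for all $t<T$, $x$ and $h$. Here $\pi^\epsilon$ equals an arbitrary fixed element of $\mathbb R\times\mathbb R\times[0,\infty)$ on $[t,t+\epsilon)$ and equals $\pi^*$ afterwards.

The following assumption is in force throughout.

**Assumption 3.1.** (1) The measure $\nu$ is nonzero, $\int_0^1z\,\nu(dz)<\infty$, and $\int_1^\infty e^{cz^2}\nu(dz)<\infty$ for some $c>0$.

(2) The effective risk aversion toward the stock is positive:
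$$\gamma_s:=\gamma+(2\alpha-1)(\beta_1\rho^2+\beta_2\hat\rho^2)>0.\tag{3.2}$$

Part (1) is Assumption 3.1(1) of Zhang and He (2021a). Part (2) is automatic for $\alpha\ge1/2$. Without it, the function $S$ in the proof below has no unique maximizer.

Put $k=\beta_3/\gamma$, $b=\sqrt k$ and $e_t=e^{r(T-t)}$. For $y,q\ge0$ define
$$u(y)=by+\tfrac12y^2,\qquad g(y)=\alpha(e^{u(y)}-1)+\hat\alpha(1-e^{-u(y)}),$$
$$\Phi(q)=\int_0^\infty g(qz)\,\nu(dz),\qquad F(q)=(1+\eta)bm_1q-\Phi(q).\tag{3.3}$$

Let $\bar q=\sup\{q:\Phi(q)<\infty\}\in(0,\infty]$. The function $\Phi$ is smooth on $[0,\bar q)$, nondecreasing and left-continuous, and $\Phi(q)\ge\alpha m_2q^2/2$. So $F$ is upper semicontinuous and tends to $-\infty$. Also $F'(0)=\eta bm_1>0$. Therefore
$$\mathcal M:=\operatorname*{arg\,max}_{q\ge0}F(q)$$
is a nonempty subset of $(0,\infty)$. We call its elements the *equilibrium retention levels*.

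**Theorem 3.1 (Verification theorem).** *A deterministic strategy is an equilibrium if and only if, for every $t<T$,*
$$\sqrt{\beta_3\gamma}\,e_t\,\pi_q(t)\in\mathcal M,\qquad \pi_s(t)=\frac{(\mu-r)e_t^{-1}-\sigma_1\sigma_2\rho[\gamma+(2\alpha-1)\beta_1]}{\sigma_2^2\gamma_s},\tag{3.4}$$
$$\pi_p(t)=\frac{h^{\mathbb Q}-h^{\mathbb P}}{\gamma\zeta h^{\mathbb P}h^{\mathbb Q}e_t}\Big[h^{\mathbb P}+(h^{\mathbb Q}-h^{\mathbb P})e^{-h^{\mathbb Q}(T-t)}\Big].\tag{3.5}$$

*Proof.* Set $q(t)=\sqrt{\beta_3\gamma}\,e_t\pi_q(t)$ and $w(t)=\zeta e_t\pi_p(t)$. Under each prior, $X^\pi(T)$ is a constant plus independent Brownian, claim and bond terms. Thus $\mathrm{MV}^\phi$ is the sum of their contributions.

A Brownian term with integrand $v_i$ contributes at the rate $-v_i\phi_i-\gamma v_i^2/2$. Optimizing pointwise in (3.1) and taking the weighted sum gives $-[\gamma+(2\alpha-1)\beta_i]v_i^2/2$.

With $\psi=1-\phi_3$, the claims contribute at the rate $-\beta_3^{-1}\int u(qz)\psi\,d\nu$. For $u\ge0$,
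$$\min_{\psi>0}\{-u\psi+(\psi\ln\psi-\psi+1)\}=1-e^u,\qquad \max_{\psi>0}\{-u\psi-(\psi\ln\psi-\psi+1)\}=e^{-u}-1.$$
The maximizer $e^{-u}$ has finite penalty. So do the truncations $\min(e^u,n)$ of the minimizer, and they give the infimum by monotone convergence.

On $\{\tau>t\}$ the bond term is $Y_t=\int_t^{T\wedge\tau}h^{\mathbb Q}w\,ds-w(\tau)\mathbf 1_{\{\tau<T\}}$. Its law does not depend on $\phi$. Let $D(t)$ be its conditional mean and $V(t)$ its conditional mean-variance value. We obtain
$$J_\alpha^\pi(t,x,h)=e_tx+\int_t^T\big[S(s,\pi_s(s))+\beta_3^{-1}F(q(s))\big]ds+(1-h)V(t),\tag{3.6}$$
where
$$S(t,a)=e_t[(\theta-\eta)m_1+(\mu-r)a]-\tfrac12e_t^2\Big\{[\gamma+(2\alpha-1)\beta_1](\sigma_1+\rho\sigma_2a)^2+[\gamma+(2\alpha-1)\beta_2]\hat\rho^2\sigma_2^2a^2\Big\}.$$
Conditioning on whether default occurs in $(t,t+\epsilon)$ gives
$$V(t)=(1-h^{\mathbb P}\epsilon)V(t+\epsilon)+\epsilon\Big\{(h^{\mathbb Q}-h^{\mathbb P})w(t)-\tfrac12\gamma h^{\mathbb P}[w(t)+D(t+\epsilon)]^2\Big\}+o(\epsilon).$$
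A deviation on $[t,t+\epsilon)$ changes neither $V(t+\epsilon)$ nor $D(t+\epsilon)$.

Hence $\pi$ is an equilibrium if, at every $t$, $\pi_s(t)$ maximizes $S(t,\cdot)$, $q(t)$ maximizes $F$, and
$$w(t)+D(t)=\frac{h^{\mathbb Q}-h^{\mathbb P}}{\gamma h^{\mathbb P}}.\tag{3.7}$$
These conditions are also necessary. By upper semicontinuity, the average of $F(q(s))$ over $[t,t+\epsilon)$ has limit superior at most $F(q(t))$. Along a constant deviation $q(s)$ is nonincreasing, so by left-continuity the corresponding average converges to its initial value. If one condition fails at $t$, deviating to the three maximizers therefore violates Definition 3.1.

By (3.2), the unique maximizer of $S(t,\cdot)$ is given by (3.4). Finally, $-D'=(h^{\mathbb Q}-h^{\mathbb P})w-h^{\mathbb P}D$ almost everywhere and $D(T)=0$. Together with (3.7), this linear equation has a unique solution, which gives (3.5). ∎

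By (3.6), all deterministic equilibria have the same value. When $\mathcal M$ is finite, the continuous ones correspond one-to-one to its elements.

The bond position (3.5) is that of an insurer without ambiguity, a problem studied by Zhao et al. (2016). In particular it does not depend on $\alpha$, contrary to the discussion of Figure 6a in Zhang and He (2021a).

## 4. Solution to the optimization problem

It remains to study $\mathcal M$. The first-order condition for $F$ is
$$\int_0^\infty z\,g'(qz)\,\nu(dz)=(1+\eta)bm_1.\tag{4.1}$$
After rescaling, this is the retention equation (4.16), (4.35) of Zhang and He (2021a). With $v=b+y$, so that $2u=v^2-k$, we have
$$\begin{aligned}g'&=v(\alpha e^u+\hat\alpha e^{-u}),\\ g''&=\alpha(v^2+1)e^u-\hat\alpha(v^2-1)e^{-u},\\ g'''&=v[\alpha(v^2+3)e^u+\hat\alpha(v^2-3)e^{-u}],\\ g^{(4)}&=\alpha(v^4+6v^2+3)e^u-\hat\alpha(v^4-6v^2+3)e^{-u}.\end{aligned}\tag{4.2}$$
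In particular $g'(0)=b$ and $g''(0)=1-(1-2\alpha)k$. So for each $\alpha<1/2$, the function $F$ fails to be concave when $k$ is large.

### 4.1. The region of uniqueness

Let $\mathcal R$ be the set of pairs $(\alpha,k)\in(0,1)\times(0,\infty)$ satisfying (1.1).

**Lemma 4.1.** *We have $(\alpha,k)\in\mathcal R$ if and only if $g''(0)>0$ and $g''(y)<0$ for some $y>0$. The projection of $\mathcal R$ on the $\alpha$-axis is $(0,\alpha_*)$, where $\alpha_*=(3-\sqrt3)/6$.*

*Proof.* For $\alpha=1$ we have $g''>0$. For $\alpha<1$, the sign of $g''(y)$ is that of $\alpha/\hat\alpha-e^k\chi(v^2)$, where
$$\chi(x)=\frac{x-1}{x+1}e^{-x},\qquad\chi'(x)=\frac{3-x^2}{(x+1)^2}e^{-x}.$$
Here $v^2$ ranges over $[k,\infty)$. The stated sign pattern thus occurs exactly when $k<\sqrt3$ and $e^k\chi(k)<\alpha/\hat\alpha<e^k\chi(\sqrt3)$, which is (1.1).

Condition (1.1) forces $\alpha/\hat\alpha<2-\sqrt3$, that is, $\alpha<\alpha_*$. Conversely, let $\alpha<\alpha_*$. Then $k_0=1/(1-2\alpha)<\sqrt3$ and $\alpha/\hat\alpha=e^{k_0}\chi(k_0)<e^{k_0}\chi(\sqrt3)$. So (1.1) holds for $k$ slightly below $k_0$. ∎

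Outside $\mathcal R$, the next lemma takes the place of concavity.

**Lemma 4.2.** *If $(\alpha,k)\notin\mathcal R$, there is $p\in\{0,1,2\}$ such that $(g'(y)-b)/y^p$ is strictly increasing on $(0,\infty)$.*

*Proof.* If $g''(0)>0$, then $g''\ge0$ by Lemma 4.1. Its zeros are isolated, so $p=0$ works.

Suppose $g''(0)\le0$, which implies $k>1$. If $k\ge3$, then $g'''>0$ by (4.2), so $p=1$ works.

Let $1<k<3$. The derivative of $(g'-b)/y^2$ is $G/y^3$, where $G=yg''-2(g'-b)$. We have
$$G(0)=0,\qquad G'(0)=-g''(0)\ge0,\qquad G''=yg^{(4)}.$$
For $1\le v^2\le5$ we have $v^4-6v^2+3<0$, so $g^{(4)}>0$. Hence $G'(y)>0$ when $y>0$ and $v^2\le5$. When $v^2\ge5$, we have $yv=v(v-b)>5-\sqrt{15}>1$, and
$$G'=\alpha e^u[yv(v^2+3)-(v^2+1)]+\hat\alpha e^{-u}[yv(v^2-3)+v^2-1]>0.$$
Thus $G>0$ on $(0,\infty)$, and $p=2$ works. ∎

Let $(\alpha,k)\notin\mathcal R$, and let $f(q)$ be the left side of (4.1) minus the right side. Then
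$$\frac{f(q)}{q^p}=\int_0^\infty z^{1+p}\,\frac{g'(qz)-b}{(qz)^p}\,\nu(dz)-\frac{\eta bm_1}{q^p}$$
is strictly increasing wherever it is finite. On $(0,\bar q)$ we have $f=-F'$. For $q>\bar q$ we have $f(q)=+\infty$, since $yg'(y)\ge g(y)$ for large $y$.

It follows that on $[0,\bar q)$ the function $F$ first increases strictly and then decreases strictly, where the second part may be empty. By left-continuity, $\mathcal M$ is a single point, and any positive root of (4.1) equals it.

We now turn to the converse.

**Lemma 4.3.** *If $(\alpha,k)\in\mathcal R$, then $|\mathcal M|\ge2$ for some $\eta>0$ and some $\nu$ supported on two points.*

*Proof.* Let $B=-\min g''>0$ and $\Lambda=2B/g''(0)$. Choose $y_0>0$ such that $g''\ge g''(0)/2$ on $[0,y_0]$. Since $g''\to\infty$, there is $\epsilon\in(0,1)$ such that $g''\ge\Lambda B$ on $[y_0/\epsilon,\infty)$.

Let $\nu_a$ have mass $1$ at $z=1$ and mass $a\epsilon^{-2}$ at $z=\epsilon$. The corresponding function $\Phi_a$ satisfies
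$$\Phi_a''(q)=g''(q)+ag''(\epsilon q).$$
By construction $\Phi_\Lambda$ is convex, while $\Phi_0$ is not. Let $a_0>0$ be the least $a$ for which $\Phi_a$ is convex.

Put $G_a(q)=[\Phi_a(q)-\Phi_a'(0)q]/q^2$. The function $G_{a_0}$ is positive, has a positive limit at $0$ and tends to infinity. So its infimum is positive. Moreover $G_0\ge-B/2$, and $G_a$ is affine in $a$. We can therefore fix $a\in(0,a_0)$ such that $G_a>0$ on $(0,\infty)$.

The function $\Phi_a$ is continuous, superlinear and not convex. Its convex envelope provides an affine minorant $c_0+c_1q$ touching it at two points $0\le q_1<q_2$. Since $c_0\le\Phi_a(0)=0$, we have $c_1q_2\ge\Phi_a(q_2)>\Phi_a'(0)q_2$. Thus $c_1=(1+\eta)bm_1$ for some $\eta>0$, and for this loading $q_1,q_2\in\mathcal M$. ∎

We have proved the following theorem.

**Theorem 4.1.** *Let Assumption 3.1 hold and let $\alpha\in(0,1]$.*

*(1) If $(\alpha,k)\notin\mathcal R$, there is exactly one deterministic equilibrium. Equation (4.1) has at most one positive root, and such a root is the equilibrium retention level. A root exists if $\bar q=\infty$, in particular if claims are bounded.*

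*(2) If $(\alpha,k)\in\mathcal R$, then some compound Poisson model with two claim sizes has, for some loading, at least two continuous deterministic equilibria.*

*(3) Consequently, the deterministic equilibrium is unique for all choices of the remaining data if and only if $\alpha\ge(3-\sqrt3)/6$.*

The examples in (2) are compatible with a common ambiguity level. If $\beta_1=\beta_2=\beta_3$, then $\gamma_s=\gamma g''(0)$, which is positive on $\mathcal R$.

### 4.2. An upper bound on the number of retention levels

By Theorem 4.1 we may assume $(\alpha,k)\in\mathcal R$. Let $L=\ln(6/\alpha)$, and let $n$ be the least even integer with $n\ge4L$. Since $\alpha<\alpha_*$, we have $n\ge14$.

**Lemma 4.4.** *The function $\Phi''$ has fewer than $2n$ zeros in $(0,\bar q)$.*

*Proof.* Write $\Phi=\alpha A+\hat\alpha B$, where
$$A(q)=\int(e^{u(qz)}-1)\,\nu(dz),\qquad B(q)=\int(1-e^{-u(qz)})\,\nu(dz).$$
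Let $Z$ be standard normal, and put $d_j=\mathbb EZ^j=(j-1)!!$ for even $j$.

The Taylor coefficients of $e^{u(y)}$ dominate those of $e^{y^2/2}$. Hence $A$ is a power series with nonnegative coefficients on $[0,\bar q)$, and $A^{(j)}(0)\ge d_jm_j$ for even $j\ge2$. Also $e^{-u(y)}=e^{k/2}\,\mathbb Ee^{\mathrm i(b+y)Z}$ and $e^{k/2}<3$. Hence $|B^{(n)}|\le3d_nm_n$.

Suppose that $\Phi''$ has $2n$ distinct zeros, and let $\xi$ be the $n$-th smallest of them. By Rolle's theorem, $\Phi^{(n)}$ vanishes at some point to the right of $\xi$. Since $A^{(n)}$ is nonnegative and nondecreasing,
$$\alpha A^{(n)}(\xi)\le3d_nm_n,\qquad \sup_{[0,\xi]}|\Phi^{(n)}|\le6d_nm_n.\tag{4.3}$$

Put $\vartheta=m_n/m_{n-1}$. Log-convexity of moments gives $m_{n+j}\ge m_n\vartheta^j$ for $j\ge0$, and $m_n\le m_i\vartheta^{n-i}$ for $1\le i\le n$. For even $j$ we have $d_{n+j}\ge d_nn^{j/2}$. Therefore
$$A^{(n)}(\xi)\ge\sum_{j\text{ even}}d_{n+j}m_{n+j}\frac{\xi^j}{j!}\ge d_nm_n\cosh(\sqrt n\,\vartheta\xi).$$
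With (4.3), this yields $\vartheta\xi\le L/\sqrt n$.

Let $i\in\{2,4\}$. The function $\Phi^{(i)}$ has at least $n-i$ distinct zeros in $(0,\xi]$. The remainder formula for interpolation at these zeros gives
$$|g^{(i)}(0)|\,m_i=|\Phi^{(i)}(0)|\le6d_nm_n\frac{\xi^{n-i}}{(n-i)!}\le6d_nm_i\frac{(L/\sqrt n)^{n-i}}{(n-i)!}.$$
Now $d_n/(n-i)!\le n^id_n/n!\le n^i(e/n)^{n/2}$ and $L\le n/4$. It follows that
$$|g^{(i)}(0)|\le6(en)^{i/2}(\sqrt e/4)^{n-i}.$$
The right side decreases in $n$ for $n\ge14$. Evaluating it at $n=14$ gives
$$|g''(0)|<0.006,\qquad |g^{(4)}(0)|<1.24.$$
If $k\le0.9$, then $g''(0)\ge1-k\ge0.1$. If $0.9\le k<\sqrt3$, then (4.2) gives $g^{(4)}(0)\ge6k-k^2-3\ge1.59$. Both cases are contradictory. ∎

Take any $l$ points of $\mathcal M$. At least $l-1$ of them lie in $(0,\bar q)$ and are zeros of $F'$. Between consecutive points there is another zero of $F'$. Thus $\Phi''=-F''$ has at least $2l-3$ zeros, and Lemma 4.4 gives $l\le n+1<4L+3$. This proves the next theorem.

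**Theorem 4.2.** *Under Assumption 3.1, for all $\alpha\in(0,1]$, $k>0$ and $\eta>0$,*
$$|\mathcal M|\le4\ln(6/\alpha)+3.$$

### 4.3. A lower bound of the same order

Fix $k\in(0,1]$ and put
$$K(y)=1-e^{-u(y)}-by.$$
We start from a power-law claim density for which the optimistic part of the cost is linear in $q$ (or quadratic, if $k=1$). We perturb it to create many wells, truncate it, and adjust the wells to equal depth.

Suppose first that $k<1$. Then $K(y)\sim(1-k)y^2/2$ at zero and $K(y)\sim-by$ at infinity. The integral $\int_0^\infty K(y)y^{-\sigma-1}dy$ therefore tends to $-\infty$ as $\sigma\downarrow1$ and to $+\infty$ as $\sigma\uparrow2$. Fix $\sigma\in(1,2)$ at which it vanishes.

If $k=1$, then $K<0$ on $(0,\infty)$ and $K(y)=O(y^3)$ at zero. In this case fix $\sigma=2$.

Define
$$M(\xi)=\int_0^\infty K(y)\,y^{-\sigma-1-\mathrm i\xi}\,dy,\qquad\kappa=-M(0).$$
Thus $\kappa=0$ if $k<1$, and $\kappa>0$ if $k=1$. The next lemma controls the size of the perturbation. Its proof uses Green's identity, as in Sturm–Liouville theory.

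**Lemma 4.5.** *There is an absolute constant $C_0\ge2$ such that $|M(\xi)|\ge e^{-C_0|\xi|}$ for all real $|\xi|\ge2$.*

*Proof.* We prove the bound for arbitrary $b\in(0,1]$ and $\sigma\in(1,2)$, with $C$ denoting absolute constants. The case $b=1$, $\sigma=2$ then follows by dominated convergence.

Let $s=-\sigma-\mathrm i\xi$ and, for $t\ge0$,
$$I(t)=\int_0^\infty(1-e^{-ty-y^2/2}-ty)\,y^{s-1}dy.$$
Then $M(\xi)=I(b)$, and
$$I'(t)=\int_0^\infty(e^{-ty-y^2/2}-1)y^s\,dy,\qquad I''(t)=-\int_0^\infty e^{-ty-y^2/2}y^{s+1}dy.$$
Since $I''$ is bounded in $t$, both $I$ and $I'$ grow at most polynomially. Integration by parts gives $I''=tI'+sI$.

We have $I(0)=-2^{s/2-1}\Gamma(s/2)$, so $|I(0)|\ge e^{-C|\xi|}$ by Stirling's formula. The function $E=|I|^2+|I'|^2$ satisfies $|E'|\le(1+|s|+2t)E$. Hence $E\ge e^{-C|\xi|}$ on $[0,2]$.

Multiply $(e^{-t^2/2}I')'=se^{-t^2/2}I$ by $\bar I$ and integrate over $[b,\infty)$. This gives
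$$-e^{-b^2/2}I'(b)\overline{I(b)}=P+sQ,\qquad P=\int_b^\infty e^{-t^2/2}|I'|^2dt,\quad Q=\int_b^\infty e^{-t^2/2}|I|^2dt.$$
The imaginary part shows that $Q\le|P+sQ|/2$. The real part then shows that $P\le2|P+sQ|$. Consequently
$$|I'(b)|\,|I(b)|\ge\tfrac25(P+Q)\ge\tfrac25e^{-2}\min_{[1,2]}E\ge e^{-C|\xi|}.$$
Finally, two integrations by parts give
$$|I'(b)|=\frac{1}{|s+1||s+2|}\Big|\int_0^\infty(e^{-u})''(y)\,y^{s+2}dy\Big|\le C.$$
The lemma follows. ∎

**Step 1: the wells.** Fix a smooth even probability density $\hat\psi$ supported in $\{1\le|\xi|\le2\}$, and let $\psi(x)=\int\hat\psi(\xi)e^{\mathrm i\xi x}d\xi$. Then $\psi$ is real, $|\psi|\le\psi(0)=1$, and $\psi(x)=O(x^{-2})$. Choose an absolute constant $\Lambda\ge2$ such that
$$256\sum_{j\in\mathbb Z:\ |x-j|>1/3}|\psi(\Lambda(x-j))|\le\frac1{20}\qquad\text{for all }x\in\mathbb R.\tag{4.4}$$
Set
$$\ell=\ln\frac1\alpha,\qquad R=\frac{\sqrt\ell}4,\qquad n=\Big\lfloor\frac{\ell}{128C_0\Lambda}\Big\rfloor,\qquad\omega=\Lambda n,\qquad\varepsilon=\frac{e^{-2C_0\omega}}{4n}.$$
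We take $\alpha$ small enough that $R\ge2$ and $n\ge1$. Then
$$\varepsilon\ge\alpha^{1/64}/\ell,\qquad 2n\varepsilon\le1/128.\tag{4.5}$$

For $j=1,\dots,n$, put $q_j=e^{j/n}$ and
$$P_j(q)=\Big(\frac q{q_j}\Big)^\sigma\psi\big(\Lambda(n\ln q-j)\big),\qquad U_j(z)=q_j^{-\sigma}\int\hat\psi(\xi)\frac{(q_jz)^{-\mathrm i\omega\xi}}{M(\omega\xi)}\,d\xi,$$
with $P_j(0)=0$. The function $U_j$ is real because $M(-\xi)=\overline{M(\xi)}$. By Lemma 4.5, $|U_j|\le e^{2C_0\omega}$.

For $a\in[0,2]^n$ define
$$f_a(z)=\Big(1-\varepsilon\sum_{j=1}^na_jU_j(z)\Big)z^{-\sigma-1}.$$
The factor in parentheses lies in $[1/2,3/2]$. Since $\int_0^\infty K(qz)z^{-\sigma-1-\mathrm i\xi}dz=q^{\sigma+\mathrm i\xi}M(\xi)$, Fubini's theorem gives
$$\int_0^\infty K(qz)f_a(z)\,dz=-\kappa q^2-\varepsilon\sum_{j=1}^na_jP_j(q).\tag{4.6}$$

**Step 2: the claim measure and the loading.** For a cutoff $\delta\in(0,1)$ chosen in Step 3, let
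$$\nu_a(dz)=f_a(z)\mathbf 1_{[\delta,R]}(z)\,dz,\qquad\eta_a=\hat\alpha\,\frac{\int_R^\infty zf_a(z)\,dz}{\int_\delta^Rzf_a(z)\,dz}>0.$$
This is a compound Poisson model with bounded claims. Define
$$E_0(q)=\int_0^\delta K(qz)f_a\,dz,\qquad E_1(q)=\int_R^\infty e^{-u(qz)}f_a\,dz,$$
$$E_2(q)=\frac\alpha{\hat\alpha}\int_\delta^R(e^{u(qz)}-1-bqz)f_a\,dz-\kappa q^2.$$
We have $g(y)-by=\alpha(e^{u(y)}-1-by)+\hat\alpha K(y)$. Substituting this and (4.6) into (3.3), the choice of $\eta_a$ cancels the remaining linear term. We obtain
$$F(q)=\hat\alpha\Big[\int_R^\infty f_a\,dz-\Psi_a(q)\Big],\qquad\Psi_a=-\varepsilon\sum_ja_jP_j-E_0+E_1+E_2.\tag{4.7}$$
Thus $\mathcal M$ is the set of global minimizers of $\Psi_a$.

**Step 3: the errors.** We show that, for small $\alpha$ and uniformly in $a$,

- (a) $E_1\ge0$, $E_2\ge0$ and $E_0(q)\le\varepsilon q^2/2560$ for all $q\ge0$;
- (b) $E_2(q)\ge q^2/64$ for $q\ge16$;
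- (c) $E_1+E_2-E_0\le\varepsilon/2$ on $[1,e]$.

If $k<1$, then $|K(y)|\le Cy^2$ and $\sigma<2$. We can thus choose $\delta$, independently of $a$, so that $|E_0(q)|\le\varepsilon q^2/2560$. This gives (a).

If $k=1$, define $\delta=\delta(a)$ by
$$\frac\alpha{\hat\alpha}\int_\delta^1z^2f_a(z)\,dz=\kappa.$$
Since $1/(2z)\le z^2f_a(z)\le3/(2z)$, this determines $\delta$ continuously in $a$, and $\delta\le\exp(-2\kappa\hat\alpha/(3\alpha))$. Then
$$E_2(q)=\frac\alpha{\hat\alpha}\int_\delta^R\big(e^{u(qz)}-1-qz-q^2z^2\mathbf 1_{\{z\le1\}}\big)f_a\,dz.$$
The integrand is nonnegative, because $e^{y+y^2/2}=1+y+y^2+\cdots$ has nonnegative coefficients. Also $E_0\le0$, because $K\le0$. So (a) holds again. In this case $|E_0|\le C\delta=o(\varepsilon)$ on $[1,e]$, by (4.5).

For (b), restrict the integral for $E_2$ to $[R/2,R]$ and use $e^{u(y)}-1-by\ge e^{y^2/2}-1$. For $q\ge16$ we have $\alpha e^{q^2\ell/256}\ge1$, so
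$$E_2(q)\ge\frac{4\alpha}\ell\big(e^{q^2\ell/128}-1\big)\ge\frac4\ell\big(e^{q^2\ell/256}-1\big)\ge\frac{q^2}{64}.$$

For (c), let $q\in[1,e]$. First, $E_1(q)\le\frac32e^{-R^2/2}=\frac32\alpha^{1/32}$. Next, $e^{u(y)}-1-by\le Cy^2e^{y^2}$. When $k=1$ and $z\le1$, the bracket in the last integral for $E_2$ is at most $Cz^3$. Since $e^2<8$, in both cases
$$E_2(q)\le C_k\,\alpha e^{8R^2}=C_k\,\alpha^{1/2}.$$
By (4.5), both $E_1$ and $E_2$ are $o(\varepsilon)$. Together with the bounds on $|E_0|$, this proves (c).

**Step 4: equalizing the wells.** The intervals $I_j=\{q:|n\ln q-j|\le1/3\}$, $j=1,\dots,n$, are disjoint and contained in $(0,16)$. By (4.4),
$$\varepsilon\sum_{j:\ q\notin I_j}a_j|P_j(q)|\le\frac\varepsilon{10}\qquad(0\le q\le16).\tag{4.8}$$
By (a) and (4.8), $\Psi_a\ge-\varepsilon/5$ on $[0,16]\setminus\bigcup_jI_j$. For $q\ge16$ we have $|P_j(q)|\le q^2$, so (a), (b) and (4.5) give $\Psi_a(q)\ge0$.

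Define the continuous functions
$$\Delta_j(a)=\varepsilon+\min_{I_j}\Psi_a.$$
If $a_j=0$, then (a) and (4.8) give $\Delta_j(a)\ge4\varepsilon/5>0$. If $a_j=2$, then $P_j(q_j)=1$, (c) and (4.8) give
$$\Delta_j(a)\le\varepsilon-2\varepsilon+\frac\varepsilon{10}+\frac\varepsilon2<0.$$

The Poincaré–Miranda theorem (see Kulpa, 1997) states that a continuous map from a cube in $\mathbb R^n$ to $\mathbb R^n$ has a zero if, for each $j$, its $j$-th component has opposite signs on the $j$-th pair of opposite faces. Hence there is $a\in[0,2]^n$ with $\Delta_j(a)=0$ for all $j$.

For this $a$, the global minimum of $\Psi_a$ is $-\varepsilon$, and it is attained in each $I_j$. By (4.7), $|\mathcal M|\ge n$.

Let $\mathcal N(\alpha,k)$ be the largest value of $|\mathcal M|$ over all $\eta>0$ and all $\nu$ satisfying Assumption 3.1(1). Combining the construction with Theorems 4.1 and 4.2, we obtain the following theorem.

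**Theorem 4.3.** *(1) There is an absolute constant $c>0$ such that, for each $k\in(0,1]$ and all sufficiently small $\alpha$ (depending on $k$),*
$$c\ln(1/\alpha)\le\mathcal N(\alpha,k)\le4\ln(6/\alpha)+3.$$
*The lower bound holds already for compound Poisson models with bounded claims. Under (3.2), these models have at least $c\ln(1/\alpha)$ continuous deterministic equilibria.*

*(2) If $k>1$, then $\mathcal N(\alpha,k)=1$ for all $\alpha\le(k-1)/(2k)$.*

The claim measure and the loading in (1) depend on $\alpha$. Multiplying all claim sizes by a constant divides $\mathcal M$ by that constant. So all our examples can be arranged to have $0<\pi_q<1$.

## 5. Numerical analysis and examples

### 5.1. The range of the ambiguity attitude

The table evaluates (1.1).

| $k=\beta_3/\gamma$ | Values of $\alpha$ at which uniqueness can fail |
|---|---|
| $0.2$ | $(0,\ 0.0547)$ |
| $1$ | $(0,\ 0.1142)$ |
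| $1.5$ | $(0.1667,\ 0.1752)$ |
| $\ge\sqrt3$ | none |

The interval shrinks to the point $\alpha_*$ as $k\uparrow\sqrt3$. Thus sufficiently large claim ambiguity restores uniqueness.

The baseline of Zhang and He (2021a) has $k=0.2$ and $\gamma_s=5\alpha-2$. There the retention problem has a unique solution for all $\alpha\ge0.055$, and the binding restriction is the stock condition $\alpha>0.4$.

For an example inside $\mathcal R$, take $\alpha=0.1$, $\gamma=\beta_3=1$ and claims of size one. Then
$$g'(0)=1,\qquad g'(0.2)\approx1.0162,\qquad g'(0.5)\approx1.0028,\qquad g'(0.7)\approx1.0321.$$
For $\eta=0.01$, equation (4.1) reads $g'(q)=1.01$ and has at least three positive roots.

### 5.2. The effect of the reinsurer's loading

Multiplicity at one loading makes reinsurance demand discontinuous in price. Suppose that $q_1<q_2$ belong to $\mathcal M$ at the loading $\eta_0$. Changing the loading to $\eta$ adds $(\eta-\eta_0)bm_1q$ to $F$. Every maximizer is therefore at most $q_1$ when $\eta<\eta_0$, and at least $q_2$ when $\eta>\eta_0$.

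### 5.3. Two lines of business

The improvement from $1/2$ to $\alpha_*$ requires a single line of business. With two lines and a common loading, $q$ and $z$ lie in $[0,\infty)^2$, and the computation leading to (3.6) gives
$$F(q)=\int[(1+\eta)b\,q\cdot z-g(q\cdot z)]\,\nu(dz).$$
For $\alpha\ge1/2$ we have $g''>0$, so the maximizer is unique whenever the support of $\nu$ spans $\mathbb R^2$.

For $0<\alpha<1/2$, take $k>1/(1-2\alpha)$, so that $g$ is strictly concave near zero. Let $\nu$ have unit masses at $(1,1)$, $(\epsilon,0)$ and $(0,\epsilon)$, where $\epsilon\le1$. Every maximizer is nonzero and satisfies $g(q_1+q_2)\le2(1+\eta)b(q_1+q_2)$. So the maximizers are bounded uniformly in $\epsilon$.

For small $\epsilon$, the function $F$ is then strictly convex on the segment $q_1+q_2=\text{const}$ through a maximizer. That maximizer must lie on an axis, and its mirror image is a second one. Hence $1/2$ is the exact threshold for the two-line retention problem.

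## 6. Conclusion

We have determined how far the restriction $\alpha\ge1/2$ of Zhang and He (2021a) can be relaxed. Under Assumption 3.1 and among deterministic strategies, uniqueness holds for all data exactly when $\alpha\ge(3-\sqrt3)/6$. For smaller $\alpha$ it can fail precisely on the region (1.1). The number of retention levels stays finite, and for $\beta_3\le\gamma$ its maximum has order $\ln(1/\alpha)$.

The constants in the two logarithmic bounds do not match. Equilibria outside the deterministic class, such as wealth-dependent ones, are not covered by our results.
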